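# Mediant Bisection and the Complexity of Adaptive Linear Approximation for Copositive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive algorithm of Bundfuss and Dür bounds a copositive program by linear programs with one constraint for each vertex or edge of a partition of the standard simplex. We study the size of these partitions when the accuracy is fixed and the dimension $n$ grows. Consider standard quadratic problems with entries in $[0,1]$ and a tolerance $\frac1{k+1}\le\varepsilon<\frac1k$. We show that bisecting active edges at their mediants instead of their midpoints reaches this tolerance with at most $\binom{n+k}{k}$ vertices, which makes the algorithm a polynomial-time approximation scheme. The order $n^k$ is worst-case optimal among all strategies based on bisections or radial subdivisions. With midpoints, the algorithm can need $2^n-n-1$ steps for $\varepsilon=\frac14$. Its inner bound alone becomes $\varepsilon$-accurate in polynomially many steps, but the worst-case degree is doubly exponential in $1/\varepsilon$. With restarts, a polynomial bound for mediants extends to bounded copositive programs with a known strictly feasible point of fixed margin. We also prove that radial subdivisions give no finite bound on the clique number until they have enumerated all cliques, and we obtain exponential lower bounds for standard formulations of box-constrained and quadratic assignment problems.

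**Key words.** copositive programming, simplicial partition, standard quadratic optimization, approximation scheme, lower bounds

**AMS subject classifications.** 90C20, 90C26, 90C60, 05C69

## 1. Introduction

A symmetric matrix $A$ is copositive if $x^TAx\ge0$ on the standard simplex $\Delta\subset\mathbb R^n$. Bundfuss and Dür [6] approximate the cone $\mathcal C$ of these matrices by means of a simplicial partition $\mathcal P$ of $\Delta$, with vertex set $V_{\mathcal P}$ and edge set $E_{\mathcal P}$. Their outer and inner cones are

$$\mathcal O_{\mathcal P}=\{A: v^TAv\ge0\ \ \forall v\in V_{\mathcal P}\},\qquad 
\mathcal I_{\mathcal P}=\{A\in\mathcal O_{\mathcal P}: u^TAv\ge0\ \ \forall \{u,v\}\in E_{\mathcal P}\}.$$

Their algorithm optimizes over both cones, bisects an edge whose constraint is active, and repeats. An edge is bisected in all its simplices at once. Hence $t$ steps can produce $2^t$ simplices, while the linear programs have only $O((n+t)^2)$ constraints. The cost of the method is governed by the number of vertices.

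The method was designed so that the objective function decides where to refine. Its convergence theory does not measure what this gains, because it relies on edges becoming short. The experiments in [6] are mixed. Random quadratic problems with 10,000 variables take a few iterations, while on most clique benchmarks the upper bound never becomes finite.

We determine the gain for the standard quadratic problem

$$\nu(Q):=\min_{x\in\Delta}x^TQx=\max\{\lambda: Q-\lambda E\in\mathcal C\},\tag{1.1}$$

where $E$ is the all-ones matrix. By shifting and scaling, we take the entries of $Q$ in $[0,1]$. Fix an absolute tolerance $\varepsilon\in(0,1)$ and let $k=\lceil1/\varepsilon\rceil-1$.

- If active edges are bisected at their *mediants*, the algorithm stops with $O(n^k)$ vertices, however ties are broken (Theorem 3.3).
- Every strategy that uses bisections or radial subdivisions needs $\Omega(n^k)$ vertices on some instance (Theorem 4.3).
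- For $\varepsilon<1/64$, any partition chosen independently of $Q$ needs exponentially many vertices (Proposition 4.6).
- With the midpoint rule of [6], the algorithm can take exponentially many steps for $\varepsilon=1/4$. For small $\varepsilon$ and large $n$, its inner bound becomes $\varepsilon$-accurate after $n^{2^{2^{\Theta(1/\varepsilon)}}}$ steps in the worst case (Theorems 5.1 and 5.2).

So adaptivity reduces the size of the partition from exponential to polynomial. Whether the algorithm realizes this gain depends on the bisection point, a choice which had little effect in the experiments of [6].

The argument behind the lower bound applies to individual instances. In the Motzkin–Straus formulation, the least number of vertices with which radial subdivisions give a finite bound on the clique number of a graph is exactly its number of nonempty cliques (Corollary 4.2). The argument also addresses the two open points of [6], on box-constrained and quadratic assignment problems. For the formulations of Burer [7] and of Povh and Rendl [13], no radial strategy avoids exponential size in the worst case (section 4.2).

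### 1.1. Notation

We write $\mathcal S$ for the symmetric $n\times n$ matrices and $\mathcal B$ for those with entries in $[0,1]$. The identity matrix is $I$, the unit vectors are $e_i$, and $[n]=\{1,\dots,n\}$. For $x\ge0$ we put $\operatorname{supp}x=\{i:x_i>0\}$, $x(S)=\sum_{i\in S}x_i$, and $|x|=x([n])$.

A graph $G$ has adjacency matrix $A_G$ and stability number $\alpha(G)$. The theorem of Motzkin and Straus [12] states that

$$\nu(I+A_G)=1/\alpha(G).\tag{1.2}$$

Cliques are handled by passing to the complement of $G$.

### 1.2. Relations to previous work

The partition criteria for copositivity come from [5]. They were combined with stronger tests on each simplex in [15, 16], and with second-order cone constraints in [9]. Dickinson [8] examined which subdivision rules make all simplices small. Ahmadi, Dash, Hua, and Stellato [2] recently combined subdivision with sums of squares and obtained convergence rates. The general convergence guarantees that we know for such methods rest on making the pieces small. We are not aware of an earlier worst-case bound for the algorithm of [6] that is polynomial in $n$.

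An approximation scheme for (1.1) is known by other means. Bomze and de Klerk [3] obtained one from the cones of de Klerk and Pasechnik [11],

$$\mathcal C^r=\Big\{A\in\mathcal S:\ \Big(\sum_ix_i\Big)^r x^TAx\text{ has nonnegative coefficients}\Big\},$$

which satisfy $\mathcal C^r\subseteq\mathcal C^{r+1}\subseteq\mathcal C$. With

$$\pi_A(a):=a^TAa-\sum_iA_{ii}a_i,$$

they showed that

$$A\in\mathcal C^r\iff\pi_A(a)\ge0\ \text{ for all }a\in\mathbb N^n\text{ with }|a|=r+2.\tag{1.3}$$

We do not improve the worst-case running time of their scheme. We show that the same function $\pi_A$ controls adaptive partitions, and that only points where it is nonpositive need to be visited. This relates the two approaches for all $n$ and $r$. In [6], the comparison was carried out for $n=2$ and $r=1$.

Mediants are the classical operation behind Farey sequences. Introducing $e_i+e_j$ as a new generator when the corresponding coefficient is negative is also the edge reduction used in representation theory to test weak positivity of integral unit forms; see von Höhne [10]. Our contribution is the quantitative analysis for real matrices, with matching lower bounds.

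Lower bounds for extended formulations, such as [4], concern feasible regions fixed before the objective is known. They do not cover partitions tailored to the instance.

### 1.3. Outline of the paper

Section 2 states the algorithm and a lemma on faces. Section 3 analyzes the mediant rule, and section 4 proves the lower bounds. The midpoint rule is treated in section 5. In section 6 we compare our results with the experiments of [6].

## 2. Partitions and bounds

A *simplicial partition* of $\Delta$ is a finite family of $(n-1)$-dimensional simplices with union $\Delta$ and disjoint relative interiors. By a *face* we mean a nonempty set of vertices of one of these simplices.

Let $w$ be a point of a simplex $\sigma$ other than a vertex. Its *carrier* $K$ is the set of vertices of $\sigma$ at which $w$ has a positive barycentric coordinate. The *radial subdivision* at $w$ replaces $\sigma$ by the simplices $\sigma_g$, $g\in K$, where $\sigma_g$ has $w$ in place of $g$. We call a partition *radial* if it arises from $\{\Delta\}$ by finitely many radial subdivisions. All partitions generated in [6] are radial.

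To *bisect* an edge at an interior point $w$ means to subdivide, at $w$, every simplex having this edge. Bisections keep the partition face-to-face, so each one creates exactly one new vertex.

Replacing $\mathcal C$ in (1.1) by $\mathcal O_{\mathcal P}$ and by $\mathcal I_{\mathcal P}$ gives the bounds

$$U_{\mathcal P}=\min_{v\in V_{\mathcal P}}v^TQv,\qquad 
L_{\mathcal P}=\min\Big\{U_{\mathcal P},\ \min_{\{u,v\}\in E_{\mathcal P}}u^TQv\Big\}.$$

We call $u^TQv$ the *value* of the pair $u,v$. By bilinearity,

$$x^TQy\ge L_{\mathcal P}\quad\text{whenever $x,y$ lie in a common simplex of }\mathcal P.\tag{2.1}$$

Consequently $L_{\mathcal P}\le\nu(Q)\le U_{\mathcal P}$, and $L_{\mathcal P}$ does not decrease under subdivision. An edge is *active* if its value is $L_{\mathcal P}$. An active edge exists whenever $L_{\mathcal P}<U_{\mathcal P}$.

For (1.1), the method of [6] takes the following form. We use the absolute gap, which for $Q\in\mathcal B$ is within a factor of 3 of the relative gap used there.

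**Algorithm 1.** Adaptive approximation of (1.1).

1. Set $\mathcal P=\{\Delta\}$.
2. If $U_{\mathcal P}-L_{\mathcal P}\le\varepsilon$, stop.
3. Choose an active edge $\{u,v\}$, bisect it at a point $w$, and go to 2.

In [6], the edge is a longest active edge and $w=\frac12(u+v)$. Our results hold for every choice among the active edges.

Our lower bounds for radial partitions come from following one face through the subdivisions.

**Lemma 2.1.** *Let $\emptyset\ne S\subseteq[n]$. Along any sequence of radial subdivisions of $\{\Delta\}$, one can maintain a face $F_S$ with the following properties.*

(a) *Initially $F_S=\{e_i:i\in S\}$.*

(b) *A subdivision at $w$ with carrier $K$ either leaves $F_S$ unchanged, or has $K\subseteq F_S$ and replaces $F_S$ by $(F_S\setminus K)\cup\{w\}$.*

(c) *The supports of the vertices in $F_S$ always form a partition of $S$.*

*Proof.* We also maintain a simplex $\sigma$ having $F_S$ as a face. Nothing changes unless $\sigma$ is subdivided. In that case, if some $g\in K$ is not in $F_S$, we pass to $\sigma_g$ and keep $F_S$. Otherwise $K\subseteq F_S$, and $(F_S\setminus K)\cup\{w\}$ is a face of every $\sigma_g$. Since $\operatorname{supp}w$ is the union of the supports of the vertices in $K$, property (c) is preserved. □

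## 3. Bisection at the mediant

### 3.1. An invariant

Give each $e_i$ the *weight* $m(e_i)=1$. The *mediant* of an edge $\{u,v\}$ is the point

$$w=\frac{m(u)u+m(v)v}{m(u)+m(v)},\qquad\text{with weight}\quad m(w)=m(u)+m(v).$$

Call $\hat v=m(v)v$ the *label* of $v$. Then $\hat w=\hat u+\hat v$. If only mediants are used, each label is therefore a vector in $\mathbb N^n$ with $|\hat v|=m(v)$. Distinct vertices have distinct labels, so

$$\text{at most }\tbinom{n+k}{k}-1\text{ vertices have weight at most }k.\tag{3.1}$$

**Lemma 3.1.** *Let $A\in\mathcal S$, and let $\mathcal P$ arise from $\{\Delta\}$ by mediant bisections of edges with $u^TAv\le0$. Then every vertex $w$ satisfies*

$$\pi_A(\hat w)\le0\qquad\text{and}\qquad w^TAw\le\frac{\max_iA_{ii}}{m(w)}.$$

*Both inequalities are strict if $w$ was created on an edge with $u^TAv<0$.*

*Proof.* We have $\pi_A(e_i)=0$ and

$$\pi_A(\hat u+\hat v)=\pi_A(\hat u)+\pi_A(\hat v)+2\hat u^TA\hat v.$$

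The first inequality follows by induction. It gives $m(w)^2\,w^TAw\le\sum_iA_{ii}\hat w_i\le m(w)\max_iA_{ii}$, which is the second. The displayed identity also gives the statement on strictness. □

No edge has to become short for this lemma to be useful. A first consequence is that the order of the bisections is irrelevant for termination.

**Theorem 3.2.** *Let $A\in\mathcal C^r$. Starting from $\{\Delta\}$, bisect edges with $u^TAv<0$ at their mediants, in any order. This process ends with $A\in\mathcal I_{\mathcal P}$ and $|V_{\mathcal P}|<\binom{n+r+1}{r+1}$.*

*Proof.* By (1.3) and the nesting of the cones, $\pi_A(a)\ge0$ for all $a\in\mathbb N^n$ with $|a|\ge r+2$. By Lemma 3.1, all vertices have weight at most $r+1$, and (3.1) applies. At the end all edge constraints hold. The vertex constraints hold because $A$ is copositive. □

### 3.2. Standard quadratic problems

**Theorem 3.3.** *Let $Q\in\mathcal B$, let $k\ge1$ be an integer, and let $\varepsilon\ge\frac1{k+1}$. Algorithm 1 with the mediant rule stops with*

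$$|V_{\mathcal P}|\le N:=\binom{n+k}{k}.$$

*It can be implemented with $O(N^3)$ arithmetic operations.*

*Proof.* Consider the step that creates a vertex $w$, and let $\ell\ge0$ be the inner bound just before it. Every edge bisected so far, including the present one, was active when it was chosen. By monotonicity of the inner bound, all these edges have value at most $\ell$.

Lemma 3.1 therefore applies to $A=Q-\ell E$. After the step,

$$U_{\mathcal P}-L_{\mathcal P}\le w^TQw-\ell\le\frac{1-\ell}{m(w)}\le\frac1{m(w)}.$$

Thus the algorithm stops as soon as it creates a vertex of weight at least $k+1$. All other vertices have weight at most $k$, and (3.1) gives $|V_{\mathcal P}|\le N$.

The simplices need not be stored. When $\{u,v\}$ is bisected, this edge disappears, and $w$ is joined to $u$, $v$, and their common neighbors [6, section 5.2]. Updating the edges and their values, and finding an active edge, takes $O(N^2)$ operations per step. □

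All weights are at most $2k$, so for rational $Q$ the numbers involved have polynomial size. Hence the algorithm runs in polynomial time for each fixed $\varepsilon$. It returns a point whose value is within $\varepsilon$ of $\nu(Q)$, together with a certificate of this fact.

### 3.3. General copositive programs

We now consider

$$z^*=\max\{\langle C,X\rangle: X\in\mathcal F\cap\mathcal C\},\tag{CP}$$

where $\mathcal F\subset\mathcal S$ is a polytope on which $X_{ii}\le1$ for all $i$. A copositive program with a known bound on its feasible set takes this form after adding box constraints and scaling. We assume that we know a matrix $\widehat X\in\mathcal F$ with $\nu(\widehat X)\ge\rho>0$.

Lemma 3.1 needs a single matrix for which all bisected edges are nonpositive. We therefore restart the partition when the candidate solution changes, and keep only the cutting planes.

**Algorithm 2.** Adaptive approximation of (CP), with tolerance $\theta\in(0,1)$.

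1. Set $W=\{e_1,\dots,e_n\}$.
2. Let $X$ maximize $\langle C,X\rangle$ subject to $X\in\mathcal F$ and $w^TXw\ge0$ for all $w\in W$. Set $Y=(1-\theta)X+\theta\widehat X$ and $\mathcal P=\{\Delta\}$.
3. If no edge of $\mathcal P$ has $u^TYv<0$, stop.
4. Bisect such an edge at its mediant $w$. If $w^TXw<0$, add $w$ to $W$ and go to 2. Otherwise go to 3.

**Theorem 3.4.** *Under the assumptions above, let $k=\lceil1/(\theta\rho)\rceil-1$. Algorithm 2 solves at most $\binom{n+2k}{2k}$ linear programs and makes at most $\binom{n+k}{k}$ bisections after each. It stops with $Y\in\mathcal F\cap\mathcal I_{\mathcal P}$ and*

$$0\le z^*-\langle C,Y\rangle\le\theta\,\big(z^*-\langle C,\widehat X\rangle\big).$$

*Proof.* Since $\rho\le1$, we have $k\ge1$. The linear programs are bounded, and $\widehat X$ is feasible for them.

Suppose a new vertex $w$ satisfies $w^TXw\ge0$. Lemma 3.1, applied to $Y$, gives

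$$\theta\rho\le w^TYw<1/m(w),$$

so $m(w)\le k$. By (3.1), this bounds the number of bisections between restarts.

A point added to $W$ is the mediant of two vertices of weight at most $k$, so its weight is at most $2k$. It was not in $W$ before, because $X$ violates its constraint. This bounds the number of linear programs.

At termination, every vertex satisfies $w^TXw\ge0$ and hence $w^TYw\ge0$. Together with step 3, this shows $Y\in\mathcal I_{\mathcal P}$. Also $Y\in\mathcal F$ by convexity. The error estimate follows from $\langle C,X\rangle\ge z^*$. □

## 4. Lower bounds

### 4.1. Radial partitions

Certain vertices are forced by the sign pattern of a matrix alone.

**Theorem 4.1.** *Let $\mathcal P$ be radial and $A\in\mathcal I_{\mathcal P}$. Let $S\subseteq[n]$ be nonempty, with $A_{ij}\le0$ for all distinct $i,j\in S$. If the pairs with $A_{ij}<0$ form a connected graph on $S$, then some vertex of $\mathcal P$ has support exactly $S$.*

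*Proof.* Suppose the face $F_S$ of Lemma 2.1 has at least two vertices. By connectivity, there are distinct $u,v\in F_S$ and indices $i\in\operatorname{supp}u$, $j\in\operatorname{supp}v$ with $A_{ij}<0$. The two supports are disjoint subsets of $S$. Hence all terms of $u^TAv$ are nonpositive, and one is negative. This contradicts $A\in\mathcal I_{\mathcal P}$. So $F_S$ consists of one vertex, whose support is $S$. □

By (1.2), a partition yields a finite upper bound on $\alpha(G)$ exactly when $L_{\mathcal P}>0$ for $Q=I+A_G$.

**Corollary 4.2.** *Let $Q=I+A_G$. The least number of vertices of a radial partition with $L_{\mathcal P}>0$ equals the number of nonempty stable sets of $G$. Algorithm 1 with the mediant rule and $\varepsilon=0$ has exactly this many vertices when $L_{\mathcal P}$ first becomes positive.*

*Proof.* Suppose $L_{\mathcal P}>0$. The matrix $Q-L_{\mathcal P}E$ lies in $\mathcal I_{\mathcal P}$, and its off-diagonal entries on a stable set are negative. By Theorem 4.1, each nonempty stable set is the support of a vertex.

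Conversely, run the algorithm as long as $L_{\mathcal P}=0$. It does not stop, since $U_{\mathcal P}>0$. The endpoints of an active edge have disjoint supports with no edge of $G$ between them. By induction, every label is the characteristic vector of a stable set. Labels are distinct, so the claim follows. □

**Theorem 4.3.** *Let $1\le k\le n$ and $\varepsilon<1/k$. There is a matrix $Q\in\mathcal B$ such that every radial partition with $L_{\mathcal P}\ge\nu(Q)-\varepsilon$ satisfies*

$$|V_{\mathcal P}|\ge(1+\lfloor n/k\rfloor)^k-1.$$

*Proof.* Let $G$ be a disjoint union of $k$ cliques, each of size at least $\lfloor n/k\rfloor$, and let $Q=I+A_G$. Then $\nu(Q)=1/k$, so $L_{\mathcal P}>0$. Now apply Corollary 4.2. □

For fixed $k$ and $\frac1{k+1}\le\varepsilon<\frac1k$, Theorems 3.3 and 4.3 show that the best worst-case size of a radial partition is $\Theta(n^k)$, and that the mediant rule attains it.

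### 4.2. Box-constrained and assignment problems

Consider the problem of minimizing $\sum_{i=1}^n(x_i-\frac12)^2$ over $[0,1]^n$, whose optimal value is 0. Write the constraints as $x_i+s_i=1$ and $x,s\ge0$. The dual of Burer's formulation [7] maximizes $\lambda$ over $(\lambda,y,\mu)$, subject to copositivity of the form

$$f(t,x,s)=\sum_i\Big[\big(x_i-\tfrac t2\big)^2+y_i\,t\,(x_i+s_i-t)+\mu_i\big((x_i+s_i)^2-t^2\big)\Big]-\lambda t^2.$$

**Corollary 4.4.** *If the matrix of $f$ lies in $\mathcal I_{\mathcal P}$ for a radial partition with $N$ vertices, then $\lambda\le-\frac34(n-\log_2N)$.*

*Proof.* Let $J=\{i:y_i<1\}$. The coefficient of $tx_i$ is $y_i-1$, and there are no terms $x_ix_j$ with $i\neq j$. Theorem 4.1 thus applies to the variable $t$ together with any subset of $\{x_i:i\in J\}$. Hence $N\ge2^{|J|}$.

The coefficient $\mu_i$ of $s_i^2$ is nonnegative. Evaluate $f$ at $t=1$, with $x_i=s_i=\frac12$ for $i\in J$ and $x_i=s_i=0$ otherwise. Copositivity gives

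$$\lambda\le\sum_{i\notin J}\big(\tfrac14-y_i-\mu_i\big)\le-\tfrac34(n-|J|).\qquad\square$$

Next consider the quadratic assignment problem with symmetric nonnegative $n\times n$ matrices $A,B$ that have zero diagonals. The dual of the formulation of Povh and Rendl [13] is

$$\max\ \operatorname{tr}R+\operatorname{tr}T+n^2y\quad\text{s.t.}\quad Z:=B\otimes A-I\otimes R-T\otimes I-yE\in\mathcal C,$$

with $R,T\in\mathcal S$ and $y\in\mathbb R$. The bound 0 is trivial.

**Corollary 4.5.** *Suppose $B$ has a zero principal submatrix of order $h$. If replacing $\mathcal C$ by $\mathcal I_{\mathcal P}$ gives a positive bound and $\mathcal P$ is radial, then $|V_{\mathcal P}|\ge n!/(n-h)!$.*

*Proof.* The diagonal of $Z$ gives $R_{ii}+T_{ii}+y\le0$. The objective value is therefore at most $n(n-1)y$, so $y>0$.

Let $H$ index the zero submatrix. For each injection $\varphi:H\to[n]$, all off-diagonal entries of $Z$ on $\{(i,\varphi(i)):i\in H\}$ equal $-y$. By Theorem 4.1, each of these sets is the support of a vertex. □

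If each row of $B$ has at most $d$ nonzero entries, one can take $h\ge n/(d+1)$.

### 4.3. Arbitrary partitions

The next two bounds do not assume that $\mathcal P$ is radial. The first shows that dependence on the objective is indispensable.

**Proposition 4.6.** *Let $\varepsilon>0$. If a single simplicial partition satisfies $L_{\mathcal P}\ge\nu(Q)-\varepsilon$ for all $Q\in\mathcal B$, then $|V_{\mathcal P}|\ge(8\sqrt\varepsilon)^{-(n-1)}$.*

*Proof.* Fix an edge $\{u,v\}$ and put

$$S=\{i:u_i>v_i\},\qquad \tau=u(S)-v(S)=\tfrac12\|u-v\|_1,\qquad c=\tfrac12\big(u(S)+v(S)\big).$$

Let $a_i=1-c$ for $i\in S$ and $a_i=-c$ otherwise. The matrix $Q=aa^T+c(1-c)E$ has entries in $\{0,c,1-c\}$. It satisfies $\nu(Q)\ge c(1-c)$ and $u^TQv=c(1-c)-\tau^2/4$. Hence $\tau\le2\sqrt\varepsilon$.

It follows that the sets $v+2\sqrt\varepsilon\,(\Delta-\Delta)$, $v\in V_{\mathcal P}$, cover $\Delta$. By the Rogers–Shephard inequality [14], the volume of $\Delta-\Delta$ is at most $\binom{2n-2}{n-1}\le4^{n-1}$ times that of $\Delta$. Comparing volumes proves the claim. □

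The second shows that the exponent must grow as $\varepsilon\to0$ for every kind of partition.

**Proposition 4.7.** *For the matrix in the proof of Theorem 4.3, every simplicial partition with $L_{\mathcal P}\ge\nu(Q)-\frac1{2k}$ has at least $\lfloor n/k\rfloor^{\sqrt{k/2}}$ vertices.*

*Proof.* Let $S$ contain one element of each clique. Write $x=\frac1k\sum_{i\in S}e_i$ as $\sum_u\lambda_uu$, where $u$ runs over a face and all $\lambda_u>0$. These vertices are supported in $S$. Any two of them, equal or not, satisfy

$$\frac1{2k}\le u^TQv=u^Tv\le u(\operatorname{supp}v)\,v(\operatorname{supp}u).$$

Thus $(2k)^{-1/2}\le\frac12\big(u(\operatorname{supp}v)+v(\operatorname{supp}u)\big)$. Averaging with the weights $\lambda_u\lambda_v$ gives

$$(2k)^{-1/2}\le\sum_u\lambda_u\,x(\operatorname{supp}u).$$

So some vertex supported in $S$ has at least $\sqrt{k/2}$ nonzero coordinates. For a uniformly random $S$, a fixed vertex with that many nonzero coordinates is supported in $S$ with probability at most $\lfloor n/k\rfloor^{-\sqrt{k/2}}$. The union bound completes the proof. □

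## 5. Bisection at the midpoint

### 5.1. The gap

Suppose new unit vectors are joined to a point one at a time. Mediants then produce barycenters, whose squared norms tend to zero. Midpoints produce the coordinates $\frac12,\frac14,\frac18,\dots$, and the squared norm stays above $\frac13$. A small perturbation of the identity matrix forces the algorithm to proceed in this way.

**Theorem 5.1.** *Let $n\ge2$ and $\delta=4^{-n}/n$. Define $Q_{ii}=1$ and $Q_{ij}=\delta\max\{i,j\}$ for $i\ne j$. For $\varepsilon\le\frac14$, Algorithm 1 with the midpoint rule makes at least $2^n-n-1$ bisections.*

*Proof.* As long as $|V_{\mathcal P}|<2^n-1$, some nonempty $S$ is not the support of a vertex. Then $F_S$ contains two vertices with disjoint supports, so $L_{\mathcal P}\le\delta n=4^{-n}$.

Write $\operatorname{top}u=\max\operatorname{supp}u$. We claim that the following hold throughout this period.

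(i) Each vertex is a unit vector or has the form $\frac12(u+e_j)$, where $u$ is a vertex with $\operatorname{top}u<j$.

(ii) If an edge $\{u,v\}$ has disjoint supports and $\operatorname{top}u<\operatorname{top}v=j$, then $v=e_j$. In particular, its value is $\delta j$.

Both hold initially. Assume they hold before a step. By (i), nonzero coordinates of vertices are at least $2^{-(n-1)}$. An edge with intersecting supports thus has value at least $4^{-(n-1)}$ and is not active. By (ii), the chosen edge is $\{u,e_j\}$ with $\operatorname{top}u<j$. Its midpoint $w$ satisfies (i).

Let $\{w,z\}$ be a new edge with disjoint supports. Before the step, $\{u,z\}$ and $\{e_j,z\}$ were edges with disjoint supports. If $\operatorname{top}z<j$, then $\{u,z\}$ had value less than $\delta j$, which is impossible because $\{u,e_j\}$ was active. So $\operatorname{top}z>j$, and (ii) for $\{e_j,z\}$ shows that $z$ is a unit vector. This proves the claim.

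By (i) and induction, every vertex has $\|w\|_2^2\ge\frac13$, since $\frac14(\frac13+1)=\frac13$. As $Q\ge I$ entrywise,

$$U_{\mathcal P}-L_{\mathcal P}\ge\tfrac13-4^{-n}>\tfrac14.$$

The algorithm therefore continues until it has at least $2^n-1$ vertices. □

### 5.2. The inner bound

For large $n$, it is the outer bound that lags in Theorem 5.1. The inner bound always becomes accurate in polynomially many steps. Let $\beta(n,\varepsilon)$ be the largest number of bisections that Algorithm 1 with the midpoint rule makes while $L_{\mathcal P}<\nu(Q)-\varepsilon$, over all $Q\in\mathcal B$ and all choices of active edges.

**Theorem 5.2.** *There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

(a) *For all $n$, we have $\beta(n,\varepsilon)\le n^{2^{2^{c_2/\varepsilon}}}$.*

(b) *For all $n\ge n_0(\varepsilon)$, we have $\beta(n,\varepsilon)\ge n^{2^{2^{c_1/\varepsilon}}}$. A single matrix forces this many bisections for every choice of active edges.*

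*Proof.* (a) Give the unit vectors depth 0. Give a new vertex depth one more than the larger depth of the endpoints of its edge. A vertex of depth at most $D$ is an average of $2^D$ unit vectors, with repetitions allowed. There are at most $n^{2^D}$ such points. It therefore suffices to show that a vertex created while $L_{\mathcal P}<\nu(Q)-\varepsilon$ has depth $D\le2^{O(1/\varepsilon)}$.

Such a vertex ends a chain $w_0,\dots,w_D$, where $w_t=\frac12(w_{t-1}+v_t)$ was created by bisecting an active edge of a partition $\mathcal P_t$. Put $\ell_t=L_{\mathcal P_t}=w_{t-1}^TQv_t$. Then

$$0\le\ell_1\le\dots\le\ell_D<\nu(Q)-\varepsilon\le1.$$

There are nested simplices $\sigma_1\supseteq\dots\supseteq\sigma_D$ such that $\sigma_t\in\mathcal P_t$ has the edge $\{w_{t-1},v_t\}$. To see this, choose $\sigma_D$ first, and let $\sigma_t$ be the ancestor of $\sigma_{t+1}$ in $\mathcal P_t$. The simplex $\sigma_{t+1}$ has the vertex $w_t$. Its line of ancestors can acquire this vertex only in the step that creates $w_t$. So $\sigma_t$ was subdivided in that step and has the required edge.

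Let $p=\lceil2/\varepsilon\rceil$, and consider $p$ consecutive indices $t,\dots,t+p-1$ in $[D]$. Put

$$\eta=\ell_{t+p-1}-\ell_t,\qquad b(x,y)=x^T(Q-\ell_tE)y.$$

By (2.1), we have $0\le b\le1$ on $\sigma_t\times\sigma_t$.

Let $t\le i<j\le t+p-1$. The point $w_{j-1}$ is a convex combination of $w_{t-1},v_t,\dots,v_{j-1}$, in which $v_i$ has coefficient $2^{-(j-i)}$. All these points, and also $v_j$, lie in $\sigma_t$. Hence

$$2^{-(j-i)}\,b(v_i,v_j)\le b(w_{j-1},v_j)=\ell_j-\ell_t\le\eta.$$

For the average $x$ of $v_t,\dots,v_{t+p-1}$ we obtain

$$\varepsilon<\nu(Q)-\ell_t\le b(x,x)\le\frac1p+2^p\eta.$$

Thus $\eta>\varepsilon2^{-p-1}$. Summing over disjoint blocks of $p$ indices gives $\lfloor D/p\rfloor\le2^{p+1}/\varepsilon$. So $D\le2^{O(1/\varepsilon)}$, as required.

(b) Put

$$p=\Big\lfloor\frac1{8\varepsilon}\Big\rfloor,\qquad\delta=2^{4-p},\qquad H=\Big\lfloor\frac{2^p}{128p}\Big\rfloor-1,$$

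so that $\delta(H+1)\le\frac1{8p}$. For small $\varepsilon$ we have $H\ge p\ge2$.

*The tree.* Let $T_0$ be a single leaf. For $h\ge1$, the root of $T_h$ has two subtrees. They are two copies of $T_{h-1}$ if $p$ divides $h$, and otherwise one copy of $T_{h-1}$ and a leaf. The number $M$ of leaves of $T_H$ satisfies

$$M\ge2^{\lfloor H/p\rfloor}=2^{2^{\Omega(1/\varepsilon)}}.$$

Write $h(a)$ for the height of the subtree at a node $a$. Among $p$ consecutive integers only one is divisible by $p$. Therefore,

$$\text{for }0\le j\le p,\text{ at most two internal nodes lie at distance $j$ below any node.}\tag{5.1}$$

*The matrix.* Call distinct leaves $i,j$ *close* if both are within distance $p$ of their lowest common ancestor $c$. In this case put $Q^0_{ij}=\delta h(c)$. Set all other entries of the $M\times M$ matrix $Q^0$, including the diagonal, equal to 1.

Consider a set of at least two pairwise close leaves, with lowest common ancestor $c$. Each member has a partner in the other subtree of $c$, and so lies within distance $p$ of $c$. By (5.1), the set has at most $4p$ members. If $G$ joins the pairs of leaves that are not close, then $\alpha(G)\le4p$ and $Q^0\ge I+A_G$ entrywise. By (1.2),

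$$\nu(Q^0)-\varepsilon\ge\frac1{4p}-\frac1{8p}\ge\delta(H+1).\tag{5.2}$$

*Values of pairs.* Define $x_i=e_i$ for a leaf $i$, and $x_c=\frac12(x_a+x_b)$ for a node $c$ with children $a,b$. If two nodes $a,b$ have disjoint subtrees and lowest common ancestor $c$, then

$$x_a^TQ^0x_b\ge\delta h(c).\tag{5.3}$$

Now suppose that $a,b$ are the children of $c$. A leaf below $a$ at distance more than $p$ from $c$ lies below an internal node at distance $p-1$ from $a$. By (5.1), these leaves carry mass at most $2\cdot2^{-(p-1)}$ in $x_a$. The same holds for $b$. So siblings satisfy

$$x_a^TQ^0x_b\le\delta h(c)+2^{3-p}<\delta\,(h(c)+1).\tag{5.4}$$

Call a set of nodes a *cut* if their subtrees partition the leaves. A node strictly above a cut has in its subtree a node whose two children both belong to the cut: take a lowest node of that subtree that is still strictly above the cut.

We claim that in a cut, every pair of distinct nodes of least value is a pair of siblings. Suppose $a,b$ belong to the cut and are not siblings, and let $c$ be their lowest common ancestor. One of them has its parent strictly below $c$. Hence the cut contains siblings whose parent has height less than $h(c)$. By (5.3) and (5.4), their value is smaller than that of $a,b$. This proves the claim.

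*Replication.* Divide $[n]$ into $M$ classes of size at least $\lfloor n/M\rfloor$, one for each leaf. Let $Q_{rs}=Q^0_{ij}$ when $r$ is in class $i$ and $s$ is in class $j$. Then $Q\in\mathcal B$, and summing coordinates within classes shows that $\nu(Q)=\nu(Q^0)$.

Let $S$ contain one element of each class, and identify $S$ with the set of leaves. Throughout the run, $F_S$ consists of the points $x_a$ with $a$ in some cut. This is true initially. By Lemma 2.1, the face changes only when an active edge in it is replaced by its midpoint. An active edge has least value among the pairs in $F_S$. It therefore joins siblings, and its midpoint is the point assigned to their parent.

As long as $F_S$ has more than one vertex, it contains a pair of siblings. Then $L_{\mathcal P}<\nu(Q)-\varepsilon$ by (5.4) and (5.2). So the inner bound cannot reach $\nu(Q)-\varepsilon$ until every such $S$ is the support of a vertex. For $n\ge4M^2$, this takes at least $\lfloor n/M\rfloor^M\ge n^{M/2}$ bisections. □

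## 6. Comparison with numerical results

We report no new computations, but Corollary 4.2 can be checked against [6]. Each clique with at least two elements forces one bisection. Table 6.1 lists these counts, by clique size, next to the published iteration numbers.

**Table 6.1.** *Forced bisections and the iterations reported in* [6].

| Graph | Cliques of size at least 2 | Iterations |
|---|---|---|
| Pentagon | $5$ | 6 |
| Icosahedron | $30+20=50$ | 158 |
| Johnson 8-2-4 | $210+420+105=735$ | 946 |
| Hamming 6-4 | $704+960+240=1904$ | 2385 |

On the two DIMACS instances, more than three quarters of the iterations were unavoidable for any bisection rule. The graph Hamming 6-2 also has only 64 vertices, but it contains a clique of size 32. A finite upper bound for it requires a radial partition with at least $2^{32}-1$ vertices.

The random instances in [6] needed about three iterations on average, regardless of $n$. The mediant rule provably has similar behavior in a natural random model. Put $\tau=\min_iQ_{ii}$, and let $\Gamma$ be the graph on $[n]$ formed by the pairs with $Q_{ij}<\tau$.

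**Proposition 6.1.** *In the setting of Theorem 3.3, the number of bisections is at most $1+2^k\gamma$, where $\gamma$ counts the connected vertex sets of $\Gamma$ with between $2$ and $k$ elements. If $Q=\frac12(R+R^T)$ and $R$ has independent entries uniform on $[0,1]$, the expected number of bisections is bounded in terms of $k$ alone.*

*Proof.* A bisected edge has value $L_{\mathcal P}<U_{\mathcal P}\le\tau$, so an edge of $\Gamma$ joins the supports of its endpoints. By induction, every support is connected in $\Gamma$. A given support carries at most $2^k$ labels of weight at most $k$, and at most one vertex has larger weight. This proves the first claim.

In the random model, condition on the diagonal. Pairs then belong to $\Gamma$ independently, each with probability at most $2\tau^2$. Moreover, $\mathbb E\,\tau^s=s!\,n!/(n+s)!\le s!\,n^{-s}$. The expected number of trees with $j$ vertices in $\Gamma$ is therefore at most

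$$n^j\,j^{j-2}\,2^{j-1}\,(2j-2)!\;n^{-(2j-2)}.$$

For $2\le j\le k$, this is bounded independently of $n$. □

## 7. Conclusions

For standard quadratic problems, one change in the bisection point turns the algorithm of Bundfuss and Dür from a worst-case exponential method into a polynomial-time approximation scheme. At every fixed tolerance, the size of its partition has the best possible worst-case order among radial strategies. The failure of the method on graphs with many cliques has a different cause, and no radial strategy can remove it.

Three questions remain open.

- What is the optimal exponent for partitions that are not radial? Theorem 3.3 and Proposition 4.7 place it between the orders $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$. Corollary 4.2 does not carry over. Restricted to the positive orthant, the construction of Adiprasito, Avvakumov, and Karasev [1] triangulates $\Delta$ with $e^{O(\sqrt n\log n)}$ vertices so that adjacent vertices have intersecting supports.
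- Can the restarts in Algorithm 2 be avoided by a rule that bisects only edges active in the inner linear program?
- Corollaries 4.4 and 4.5 concern specific formulations. Are there useful copositive formulations of these problems that avoid the sign patterns of Theorem 4.1?
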